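# A SQUARE-ROOT LAW FOR STRUCTURED CLASSIFICATION WITH THE *k*-BEST LOSS

Claude

*Autonomous unpublished manuscript*

The $k$-best loss of a structured SVM averages the $k$ largest hinge losses inside one example. It is the max-margin loss for $k=1$ and the averaged sum loss when all incorrect structures are taken. We ask how many linear constraints are needed to express it exactly, and show that the answer grows as $\sqrt k$. When the structures are the paths of an acyclic graph with edge set $E$, we give a formulation with $\mathcal O(|E|\sqrt k\log(2k|E|))$ constraints. We also compute the exact $k$-best Pegasos update in that many operations, without listing the structures. We then prove, with no complexity assumption, that the exponent $1/2$ in the number of constraints is optimal, even with two labels and no transition features. For sequences of fixed even length $T\ge4$ over $q$ labels, without transition features, the smallest formulation of the averaged sum loss has size $q^{T/2}$ up to logarithmic factors.

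**Keywords:** structured classification, support vector machines, $k$-best decoding, extended formulations, sequence labeling.

## 1. Introduction

A structured SVM has one margin constraint for every possible output. For the max-margin loss this exponential number can be avoided. When the features and the cost decompose along a sequence, the training problem is a quadratic program of polynomial size (Taskar *et al.*, 2004). This is an instance of the general passage from dynamic programs to linear programs (Martin *et al.*, 1990).

Mančev and Todorović (2014) consider two other losses. The averaged sum loss involves all structures of an example, and they write it with a separate slack variable for each. The $k$-best loss involves the $k$ worst violations, and they minimize it by sub-gradient steps, each of which decodes $k$ structures. It is natural to ask what becomes of the polynomial-size formulation as $k$ moves from one to the number of all structures.

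Existing formulations do not answer this question. The standard linear program for a sum of the $k$ largest terms (Ogryczak and Tamir, 2003) still needs a constraint for every structure. Angulo *et al.* (2015) show how to exclude a given list of solutions from a compact formulation, but in training the list changes with the parameters. Castillo and Labbé (2023) compute the facets of closely related polytopes, without auxiliary variables. On the algorithmic side, the $k$ best paths can be listed implicitly in constant time per path after preprocessing (Eppstein, 1998), and no listing method can be sublinear in $k$. Kocan (2013) avoids listing by means of decision diagrams and evaluates the method experimentally.

Lower bounds on formulations go back to Yannakakis (1991). Subset sum polytopes, which are close to our problem, require superpolynomial size (Pokutta and Van Vyve, 2013; Avis and Tiwary, 2015). These reductions, like the general lifting theorems (Göös *et al.*, 2016; Kothari *et al.*, 2017), lose at least a constant factor in the exponent, and the exponent is what we want to determine. Kwan *et al.* (2022) reach a sharp exponent, but for polytopes constructed for that purpose.

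In this paper we show that the exponent of $k$ is $1/2$. For large $k$ the loss therefore needs far fewer constraints than the number of structures it averages. The upper bound combines the meet-in-the-middle idea of Horowitz and Sahni (1974) with the relaxed sorting networks of Goemans (2015), and each path has its own meeting point. The lower bound shows that no linear formulation has a better exponent. By contrast, a recent preprint reports that meeting in the middle is not optimal as an algorithm for subset sum (OpenAI, 2026).

Section 2 fixes the notation. The formulation is constructed in Section 3, and its optimality is proved in Section 4. Section 5 turns it into a parameter update, and the last section lists what remains open.

## 2. Problem definition

Fix a training example $(\boldsymbol x^n,\boldsymbol y^n)$, a feature map $\mathbf F$ and a cost $L$ with $L(\boldsymbol y^n,\boldsymbol y^n)=0$. Put $\Delta\mathbf F(\boldsymbol y)=\mathbf F(\boldsymbol x^n,\boldsymbol y^n)-\mathbf F(\boldsymbol x^n,\boldsymbol y)$. The *score* of a structure is

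$$\theta_{\mathbf w}(\boldsymbol y)=L(\boldsymbol y^n,\boldsymbol y)-\mathbf w^{\mathsf T}\Delta\mathbf F(\boldsymbol y),$$

and its hinge loss is $(\theta_{\mathbf w}(\boldsymbol y))_+$, where $x_+=\max(0,x)$.

We assume that the structures are the paths from a source $\alpha$ to a sink $\omega$ in an acyclic graph $(V,E)$. Parallel edges are allowed, and every node lies on such a path. The score of a path is the sum of edge scores $\theta_e$, which are affine in $\mathbf w$. First-order sequence labeling with $T$ positions, $q$ labels and the Hamming cost has $|E|=\mathcal O(Tq^2)$.

For a finite list $M$ of reals, let $h_k(M)$ be the largest sum of at most $k$ of its entries. As in Ogryczak and Tamir (2003),

$$h_k(M)=\min_{\tau\ge0}\Big\{k\tau+\sum_{x\in M}(x-\tau)_+\Big\}.\tag{1}$$

Indeed, every $\tau\ge0$ gives an upper bound. Equality holds when $\tau$ is the positive part of the $k$-th largest entry, or zero if there is no such entry.

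For $k$ less than the number of structures, the *$k$-best loss* is

$$\ell^{k}(\mathbf w)=\frac1k\,h_k\big((\theta_{\mathbf w}(\boldsymbol y))_{\boldsymbol y}\big).$$

The case $k=1$ is the max-margin loss. Since $\boldsymbol y^n$ has score zero, the largest admissible $k$ gives the averaged sum (AS) loss.

A *formulation* of $\ell^k$ is a system of linear equations and inequalities in $\mathbf w$, a scalar $\xi$ and auxiliary variables, such that $(\mathbf w,\xi)$ extends to a solution if and only if $\xi\ge\ell^k(\mathbf w)$. Its *size* is the number of inequalities. With one formulation for each of $N$ examples, training is the quadratic program with objective $\frac\lambda2\|\mathbf w\|^2+\frac1N\sum_n\xi_n$.

Our lower bounds concern the *unary model*, which has the Hamming cost and one indicator feature for every pair of a position and a label. This is what the word–label template produces on a sentence of distinct words. If the correct label at each position is called $0$, then

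$$\theta_{\mathbf w}(\boldsymbol y)=\sum_{i=1}^T\theta_i(y_i),\qquad\theta_i(0)=0,\tag{2}$$

and the values $\theta_i(x)=1+w_{i,x}-w_{i,0}$ for $x\neq0$ are arbitrary. A lower bound for this model also holds with additional features, whose weights can be set to zero.

## 3. A formulation of square-root size

**3.1. Sorting by linear constraints.** For lists $A$ and $B$, we write $A\cup B$ for their concatenation and $A+B$ for the list of all pairwise sums. Let $\mathrm{top}_rA$ consist of the $\min(r,|A|)$ largest entries of $A$. A list is *sorted* if it is non-increasing.

For lists of equal length, $A\preceq B$ means that, for every $j$, the sum of the $j$ largest entries of $A$ is at most that of $B$. Equivalently, $\sum_{x\in A}(x-\tau)_+\le\sum_{x\in B}(x-\tau)_+$ for all real $\tau$ (Marshall *et al.*, 2011). By the first description, $\preceq$ is preserved by $\mathrm{top}_r$ and implies $h_k(A)\le h_k(B)$. By the second, it is preserved by concatenation and pairwise sums.

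**Lemma 1.** (Goemans, 2015) *For lists $A,Z$ of $n$ variables there is a linear system $\mathrm{Sort}(A,Z)$ with $\mathcal O(n\log 2n)$ variables and constraints such that, in every solution, $Z$ is sorted and $A\preceq Z$. For every $A$ there is a solution, called exact, in which $Z$ is a rearrangement of $A$.*

*Proof.* Take a sorting network with $\mathcal O(n\log n)$ comparators (Ajtai *et al.*, 1983). For a comparator with inputs $x,x'$ and outputs $z,z'$, impose $z+z'=x+x'$, $z\ge x$ and $z\ge x'$. These constraints imply $(x,x')\preceq(z,z')$, and the true outputs satisfy them. Finally, impose $Z_1\ge\dots\ge Z_n$. ∎

Pairwise hinge losses can be summed by sorting, as is done for ranking SVMs (Joachims, 2006). We need this fact in linear form. Let $Q(Z)=\sum_i(|Z|-i)Z_i$.

**Lemma 2.** *Let $D$ and $Y$ be sorted, and let $Y'$ be the list $\tau-Y$ in reverse order. Subject to $\mathrm{Sort}(D\cup Y',W)$, the minimum of the linear expression*

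$$P=Q(W)-Q(D)-Q(Y')-|D|\sum_{y'\in Y'}y'$$

*is $\sum_{x\in D+Y}(x-\tau)_+$, and the exact solution attains it.*

*Proof.* For sorted $Z$, the number $Q(Z)$ is the sum of the first $|Z|-1$ partial sums of $Z$. Hence the exact solution minimizes $Q(W)$. For sorted $Z$ we also have $Q(Z)=\sum_{i<j}\max(Z_i,Z_j)$. The minimum is therefore $\sum_{d\in D,\,y'\in Y'}(\max(d,y')-y')$, which is the stated sum. ∎

**3.2. Forward and backward lists.** Let $r=\lceil\sqrt k\rceil$. We run an $r$-best Viterbi recursion in both directions and keep the prefixes that the forward recursion would discard. Put $X_\alpha=Y_\omega=(0)$ and impose

$$\mathrm{Sort}\Big(\bigcup_{e=(u,v)}(X_u+\theta_e),\ Z_v\Big),\qquad v\ne\alpha,\tag{3}$$

$$\mathrm{Sort}\Big(\bigcup_{e=(v,u)}(\theta_e+Y_u),\ Z'_v\Big),\qquad v\neq\alpha,\omega.\tag{4}$$

For $v\neq\alpha,\omega$, let $X_v$ and $Y_v$ be the first $r$ entries of $Z_v$ and $Z'_v$, respectively, or all entries if there are fewer. Let $D_v$ be the rest of $Z_v$. At the sink, $D_\omega=Z_\omega$ and $X_\omega$ is empty. The lengths of all these lists are independent of $\mathbf w$.

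Denote by $S_v$ the list of scores of all paths from $v$ to $\omega$, and put

$$M=\bigcup_{v\ne\alpha}(D_v+Y_v).$$

An inexact solution may lower $D_v$ by raising $X_v$. The next lemma shows that this never lowers the loss.

**Lemma 3.** *Every solution of (3)–(4) satisfies $h_k(M)\ge h_k(S_\alpha)$. In the exact solution, the entries of $M$ are the scores of distinct structures, and $\mathrm{top}_kM=\mathrm{top}_kS_\alpha$.*

*Proof.* For $v\ne\omega$ we have

$$\mathrm{top}_rS_v=\mathrm{top}_r\bigcup_{e=(v,u)}(\theta_e+\mathrm{top}_rS_u).$$

Backward induction gives $\mathrm{top}_rS_v\preceq Y_v$ for all $v\ne\alpha$, with equality in the exact solution.

For a nonempty initial segment $V'$ of a topological order, consider the list

$$\bigcup_{v\in V'\setminus\{\alpha\}}(D_v+Y_v)\ \cup\bigcup_{\substack{e=(u,v)\\u\in V',\ v\notin V'}}(X_u+\theta_e+S_v).\tag{5}$$

It equals $S_\alpha$ for $V'=\{\alpha\}$ and $M$ for $V'=V$. Let $v$ be the first node after $V'$, and let $A_v$ be the input list in (3). The edges entering $v$ contribute $A_v+S_v$ to (5). We change this part in three steps.

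1. Replace it by $Z_v+S_v=(X_v+S_v)\cup(D_v+S_v)$. Since $A_v\preceq Z_v$, the value of $h_k$ does not decrease.
2. Replace $D_v+S_v$ by $D_v+\mathrm{top}_rS_v$. If anything is deleted, then $|S_v|>r$ and $D_v$ is nonempty, so $v\ne\omega$ and $|X_v|=r$. As $Z_v$ is sorted, each deleted entry is at most each of the $r^2\ge k$ retained entries of $X_v+\mathrm{top}_rS_v$. The $k$ largest values are unchanged.
3. Replace $D_v+\mathrm{top}_rS_v$ by $D_v+Y_v$. Again $h_k$ does not decrease.

The list $X_v+S_v$ is the contribution of the edges leaving $v$, so we have obtained (5) for $V'\cup\{v\}$. This proves the inequality. In the exact solution, steps 1 and 3 change nothing, so $\mathrm{top}_kM=\mathrm{top}_kS_\alpha$.

In that solution, the entries of each $Z_v$ represent distinct prefixes, and those of $Y_v$ represent distinct suffixes. A structure represented in $D_v+Y_v$ determines $v$ as the first node at which its prefix is not represented in the $X$-list. Hence no structure occurs twice in $M$. ∎

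**Theorem 1.** *The $k$-best loss has a formulation with $\mathcal O(|E|\sqrt k\log(2k|E|))$ auxiliary variables and constraints.*

*Proof.* Add to (3)–(4) a variable $\tau\ge0$ and, for each $v\ne\alpha$, the system of Lemma 2 for $(D_v,Y_v,\tau)$, with its expression $P_v$. Impose

$$k\xi\ge k\tau+\sum_{v\ne\alpha}P_v.$$

By Lemma 2, equation (1) and Lemma 3, every solution has $k\xi\ge h_k(M)\ge k\ell^k(\mathbf w)$. With exact sorting and an optimal $\tau$ in (1), the right-hand side equals $k\ell^k(\mathbf w)$. The lists sorted at $v$ have length $\mathcal O(r\deg v)$, so Lemma 1 gives the size. ∎

**Corollary 1.** *The AS loss of a first-order sequence model has a formulation of size $\mathcal O(T^2q^{T/2+2}\log q)$. In the unary model with even $T$, size $\mathcal O(Tq^{T/2}\log q)$ suffices.*

*Proof.* For the first claim take $k=q^T-1$. For the second, apply Lemma 1 to the $q^{T/2}$ scores of each half of the sequence, and apply Lemma 2 to the two outputs with $\tau=0$. Inexact sorting cannot decrease the resulting sum, since $\preceq$ is preserved by pairwise sums. ∎

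## 4. Theoretical analysis

We now show that the exponent in Theorem 1 is optimal.

**Theorem 2.** *For every even $s\ge4$ there is a constant $c_s$ such that the following holds for all sufficiently large $k$. In the unary model, every formulation of the $k$-best loss has size at least*

$$\frac{\sqrt k}{(\log k)^{c_s}}$$

*in each of the following cases:*

*(a) $T=s$ and $q^T>k$;*

*(b) $q=2$ and $T\ge k^{1/s}$.*

The proof chooses parameters for which the structures lying exactly on the margin are words of a maximum distance separable code of length $s$ and dimension $s/2$. Such codes have no small tree realization (Kashyap and Thangaraj, 2012). We show that they defeat arbitrary linear formulations as well.

Throughout this section, $s=2m$ is fixed, $p$ is a large prime, and implied constants depend only on $s$. Put $\chi(x)=\exp(2\pi\mathrm ix)$ and $\delta=1/s^2$, and fix a positive integer $K$ so large that

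$$\cos^{2K}(\pi\delta)\le\zeta:=\tfrac13(2K+1)^{-s}.$$

A *frequency* is a vector with entries in $\{-K,\dots,K\}$ that are not all equal. The sets $I,J$ are subsets of $\{1,\dots,s\}$. For a random variable $X$, let $\mu(X)=\max_x\Pr[X=x]$.

**4.1. Auxiliary results.** The first lemma is a quantitative form of Weyl's equidistribution criterion.

**Lemma 4.** *Let $z$ be a random point of $(\mathbb R/\mathbb Z)^n$, where $n\le s$. Let $z^*$ be a fixed point such that always $\sum_iz_i=\sum_iz_i^*$ modulo $1$. Suppose that $|\mathbb E\chi(t\cdot z)|\le\zeta$ for every frequency $t$. Then, with probability at least $\zeta$, every $z_i$ is at distance less than $\delta$ from $z_i^*$.*

*Proof.* Expand $\psi(z)=\prod_i\cos^{2K}(\pi(z_i-z_i^*))$ in the functions $\chi(t\cdot(z-z^*))$ with $|t_i|\le K$. The coefficients are non-negative and sum to one, and the coefficient of $t=0$ is at least $(2K+1)^{-n}\ge3\zeta$. If all entries of $t$ are equal, then $\chi(t\cdot(z-z^*))=1$. The remaining terms contribute at most $\zeta$ in absolute value to $\mathbb E\psi$, so $\mathbb E\psi\ge2\zeta$. Finally, $\psi\le1$ everywhere, and $\psi\le\zeta$ outside the stated event. ∎

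The next lemma provides the code. Its last step is Lindsey's inequality, as used by Chor and Goldreich (1988).

**Lemma 5.** *For every sufficiently large prime $p$ there is an $m$-dimensional subspace $C\subset\mathbb F_p^s$ with the following properties.*

*(i) The projections of $C$ and $C^\perp$ onto any $m$ coordinates are bijective.*

*(ii) Let $|I|<m$, and let $a\in C^\perp$ and $c\in C$ be independent random vectors with $a_I$ and $c_I$ constant. For every frequency $(t_i)_{i\notin I}$ there is a set $J\supsetneq I$ with $|J|\le m$ such that*

$$\Big|\mathbb E\,\chi\Big(\frac1p\sum_{i\notin I}t_ia_ic_i\Big)\Big|^2\le p^{|J|-|I|}\mu(a_J)\mu(c_J).\tag{6}$$

*Proof.* Given $I$ and $t$, put $\nu=m-|I|$. Let $t_0$ be a most frequent entry of $t$, and let $I_1=\{i\notin I:t_i\ne t_0\}$, which is nonempty. Call $(I,t)$ *wide* if $|I_1|>\nu$.

For a wide pair and an $m\times s$ matrix $G$, consider the following square system in row vectors $u,v$ of length $m$:

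$$(uG)_i=0\quad(i\in I),\qquad(vG)_i=t_i(uG)_i\quad(i\notin I).\tag{7}$$

We claim that its determinant is a nonzero polynomial in $G$. Order the $m+\nu$ indices outside $I$ by the value of $t$, and pair the $j$-th with the $(m+j)$-th for $j=1,\dots,\nu$. The two values in each pair differ, since otherwise some value occurs $m+1$ times and $|I_1|<\nu$. Pair the remaining $|I|$ indices outside $I$ with the elements of $I$. Let the rows of $G$ be the indicator vectors of these $m$ pairs. The two equations belonging to the $j$-th pair then force $u_j=v_j=0$, which proves the claim.

There are finitely many wide pairs. Hence some integer matrix $G$ makes all these determinants, and all its own maximal minors, nonzero. They remain nonzero modulo every large prime $p$, and we also require $p>2K$. Let $C$ be the row space of $G$ over $\mathbb F_p$. The minors give (i) for $C$. They also give it for $C^\perp$, since a nonzero dual word vanishing on $m$ coordinates would be a linear dependence among the other $m$ columns.

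For (ii), we find $J$ such that, with $x=a_{J\setminus I}$ and $x'=c_{J\setminus I}$,

$$\sum_{i\notin I}t_ia_ic_i=x^{\mathsf T}Bx'+g(x)+g'(x')\tag{8}$$

for an invertible matrix $B$ and some functions $g,g'$.

If $(I,t)$ is not wide, take $J=I\cup I_1$. Since $\sum_ia_ic_i=0$, the left-hand side is $\sum_{i\in I_1}(t_i-t_0)a_ic_i$ plus a constant.

If $(I,t)$ is wide, take any $J\supset I$ of size $m$. The words of $C^\perp$ and of $C$ that vanish on $I$ form two spaces of dimension $\nu$, each parametrized by the coordinates in $J\setminus I$. The form $\sum_{i\notin I}t_ia'_ic'_i$ is nondegenerate on these spaces. Indeed, the first space is $(C+\mathbb F_p^I)^\perp$, where $\mathbb F_p^I$ denotes the vectors supported on $I$. If $c'=uG$ is in the kernel, then $(t_ic'_i)_{i\notin I}$ agrees outside $I$ with some word $vG$, and (7) gives $u=0$. Now subtract from $a$ and $c$ the fixed words of $C^\perp$ and $C$ that agree with them on $I$ and vanish on $J\setminus I$. Expanding the form yields (8).

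The matrix with entries $\chi((x^{\mathsf T}Bx'+g(x)+g'(x'))/p)$ has orthogonal rows, so its squared operator norm is $p^{|J|-|I|}$. The probability vectors of $x$ and $x'$ have squared Euclidean norms at most $\mu(a_J)$ and $\mu(c_J)$. This gives (6). ∎

Call a nonempty subset of $\mathbb F_p^s$ *$U$-uniform* if, for every $I$, the sizes of the nonempty fibers of its projection onto $I$ differ by a factor of at most $U$. We need a weak form of a theorem of Alon *et al.* (2007).

**Lemma 6.** *There is $U=(\log p)^{\mathcal O(1)}$ such that every subset of $\mathbb F_p^s$ can be partitioned into $(\log p)^{\mathcal O(1)}$ sets that are $U$-uniform.*

*Proof.* Let $\mathcal S$ be the set, and put $b=(1+s\log_2p)^{2^s}$. Classify its points by the vector $(d_I)_I$, where $d_I$ is the integer part of the binary logarithm of the size of the point's $I$-fiber in $\mathcal S$. Some class has at least $|\mathcal S|/b$ points. For each $I$, this class meets at most $|\mathcal S|2^{-d_I}$ fibers, each in fewer than $2^{d_I+1}$ points.

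Repeatedly delete from the class any nonempty $I$-fiber, for any $I$, that has fewer than $2^{d_I}/(2^{s+1}b)$ remaining points. At most $|\mathcal S|/(2b)$ points are deleted in total. What remains is $2^{s+2}b$-uniform and has at least $|\mathcal S|/(2b)$ points. Remove it from $\mathcal S$ and start again. The process ends after $\mathcal O(b\log p)$ rounds. ∎

**4.2. A covering bound.** Fix the code of Lemma 5, and let the rows of an $m\times s$ matrix $H$ span $C^\perp$. For $x\in\mathbb F_p$, write $[x]$ for its least non-negative residue and $\langle x\rangle$ for its residue of least absolute value. Define

$$C_0=\Big\{c\in\mathbb F_p^s:\ \sum_i\langle H_{ji}c_i\rangle=0\text{ in }\mathbb Z\text{ for all }j\Big\}\subseteq C.$$

This set satisfies

$$|C_0|\ge\kappa p^m,\qquad\kappa=s^{-ms}.\tag{9}$$

To see this, split $[0,p)$ into $s$ equal half-open intervals, and classify the words of $C$ by the intervals containing the $ms$ numbers $[H_{ji}c_i]$. Some class has at least $\kappa p^m$ words. For the difference of two of them, each sum in the definition of $C_0$ is a multiple of $p$ of absolute value less than $p$. All these differences therefore lie in $C_0$.

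For $a\in C^\perp$ and $c\in C_0$, put

$$f_1^a(x)=-\frac{[-a_1x]}p,\qquad f_i^a(x)=\frac{[a_ix]}p\quad(i\ge2),\qquad\sigma(a,c)=\sum_{i=1}^sf_i^a(c_i).$$

The number $\sigma(a,c)$ is an integer greater than $-1$, so it is non-negative. This is the argument behind Gomory's fractional cut (Gomory, 1969). Writing $z_i=[a_ic_i]/p$, we have

$$\sum_iz_i\in\mathbb Z,\qquad\text{and}\qquad\sigma(a,c)=\sum_iz_i-1\ \text{ if }z_1>0.\tag{10}$$

**Lemma 7.** *If the set $\{(a,c)\in C^\perp\times C_0:\sigma(a,c)>0\}$ is a union of $R$ rectangles $\mathcal A\times\mathcal B$, then $R\ge p^m/(\log p)^{\mathcal O(1)}$.*

*Proof.* Call a pair $(a,c)$ *central* if $|z_i-1/m|<\delta$ for all $i$. By (10), a central pair has $\sum_iz_i=2$ and $\sigma=1$.

Draw $a$ and $c$ independently and uniformly from $C^\perp$ and $C_0$. For $1\le|J|\le m$, Lemma 5(i) and (9) give $\mu(a_J)=p^{-|J|}$ and $\mu(c_J)\le p^{-|J|}/\kappa$. With $I=\emptyset$, the right-hand side of (6) is at most $1/(\kappa p)$, which is less than $\zeta^2$ for large $p$. By Lemma 4 with $z^*_i=1/m$, there are at least $\zeta\kappa p^{2m}$ central pairs.

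By Lemma 6, we may assume that both sides of every rectangle are $U$-uniform, at the cost of multiplying $R$ by $(\log p)^{\mathcal O(1)}$. Put $\Lambda=U^4/\zeta^2$. It now suffices to prove that every rectangle containing a central pair satisfies

$$|\mathcal A||\mathcal B|<(\Lambda p)^m.\tag{11}$$

Suppose that $\mathcal A\times\mathcal B$ contains a central pair $(\bar a,\bar c)$ and violates (11). Following an idea of Göös *et al.* (2016), we fix the coordinates on which the rectangle has few values. Let $n_{\mathcal A}(I)$ and $n_{\mathcal B}(I)$ be the sizes of the projections of the two sides onto $I$, and put

$$\Phi(I)=\frac{n_{\mathcal A}(I)\,n_{\mathcal B}(I)}{(\Lambda p)^{|I|}}.$$

We have $\Phi(\emptyset)=1$, while $\Phi(I)\ge1$ for $|I|=m$ by Lemma 5(i). Hence the minimum of $\Phi$ over the sets of size at most $m$ is attained at some $I$ with $|I|\le m-1$.

Draw $a$ and $c$ independently and uniformly from the elements of $\mathcal A$ and $\mathcal B$ that agree on $I$ with $\bar a$ and $\bar c$, respectively. In a $U$-uniform set, the size of each nonempty fiber is within a factor $U$ of the average. Thus, for $J\supset I$,

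$$\mu(a_J)\le U^2\frac{n_{\mathcal A}(I)}{n_{\mathcal A}(J)},\qquad\mu(c_J)\le U^2\frac{n_{\mathcal B}(I)}{n_{\mathcal B}(J)}.$$

For $J\supsetneq I$ with $|J|\le m$, the right-hand side of (6) is therefore at most

$$U^4\Lambda^{-(|J|-|I|)}\,\frac{\Phi(I)}{\Phi(J)}\le\zeta^2.$$

The coordinates $z_i$ with $i\in I$ have their central values. Since $|I|\le m-1$, the number $\rho=1-\sum_{i\in I}z_i$ satisfies

$$1\ge\rho\ge1-(m-1)\Big(\frac1m+\delta\Big)>\frac1s.$$

Apply Lemma 4 to $(z_i)_{i\notin I}$, whose sum is always $\rho$ modulo $1$, with $z_i^*=\rho/(s-|I|)\in(\delta,1/3]$. We obtain a pair in the rectangle for which all $z_i$ are positive and $|\sum_{i=1}^sz_i-1|<s\delta<1$. By (10), this pair has $\sigma=0$. This contradiction proves (11). ∎

**4.3. Proof of Theorem 2.** By Bertrand's postulate, choose a prime $p$ between $k^{1/s}/(4s)$ and $k^{1/s}/(2s)$. Then $(sp+1)^s\le k$ and $p^m=\Omega(\sqrt k)$. Take reals $\gamma_1,\dots,\gamma_m,\beta_1,\dots,\beta_{s-1}$ that are linearly independent over $\mathbb Q$, and put

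$$\beta_s=-\sum_{i<s}\beta_i,\qquad\varphi_i(x)=\sum_j\gamma_j\langle H_{ji}x\rangle.$$

For $c\in\mathbb F_p^s$, we have $\sum_i\varphi_i(c_i)=0$ if and only if $c\in C_0$. Also $\varphi_i(0)=f_i^a(0)=0$.

In both cases we construct structures $\boldsymbol y(c)$ for $c\in C_0$, and functions $\theta^\circ$ and $f^a$ of the form (2), with the following properties:

- the set $\mathcal P=\{\boldsymbol y:\theta^\circ(\boldsymbol y)>0\}$ has fewer than $k$ elements;
- the zeros of $\theta^\circ$ are the structures $\boldsymbol y(c)$ and the correct structure;
- $f^a(\boldsymbol y(c))=\sigma(a,c)$ for all $a\in C^\perp$ and $c\in C_0$.

Below, $\Gamma$ is a sufficiently large number.

*Case (a).* Identify $p$ of the labels, including the correct label $0$, with $\mathbb F_p$. At position $i$, let $\theta^\circ$ and $f^a$ take the values $\varphi_i(x)$ and $f_i^a(x)$ on $x\in\mathbb F_p$, and the values $-\Gamma$ and $0$ on the other labels. Put $\boldsymbol y(c)=c$. All structures of non-negative score lie in $\mathbb F_p^s$, and the three properties follow.

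*Case (b).* A structure is now a set of wrongly labeled positions. Since $T\ge sp+1$, we can give $sp$ positions the names $(i,x)$, where $1\le i\le s$ and $x\in\mathbb F_p$, and one further position the name $*$. Let $\theta^\circ$ assign $s\Gamma$ to $*$, the value $-\Gamma+\varphi_i(x)+\beta_i$ to $(i,x)$, and $-2s\Gamma$ to every other position. Let $f^a$ assign $f_i^a(x)$ to $(i,x)$ and zero to every other position.

A nonempty set of non-negative score consists of $*$ and at most $s$ positions $(i,x)$. There are at most $(sp+1)^s\le k$ sets of this form. Those with fewer than $s$ positions $(i,x)$ have positive score. Consider one with exactly $s$, of which $n_i$ have first index $i$. Its score is $\sum_{i<s}(n_i-n_s)\beta_i$ plus an integer combination of the $\gamma_j$. The score vanishes exactly when all $n_i=1$ and the set is

$$\boldsymbol y(c)=\{*,(1,c_1),\dots,(s,c_s)\}\quad\text{with }c\in C_0.$$

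As $C_0$ is nonempty, $|\mathcal P|<k$, and the three properties hold.

We finish both cases with the argument of Yannakakis (1991). For small $\varepsilon>0$, choose $\mathbf w_a$ with $\theta_{\mathbf w_a}=\theta^\circ-\varepsilon f^a$. Since $\sigma\ge0$, the structures of positive score are still those of $\mathcal P$, and so

$$k\ell^k(\mathbf w_a)=\sum_{\boldsymbol y\in\mathcal P}\theta_{\mathbf w_a}(\boldsymbol y).$$

Take a formulation of size $R$. Extend each point $(\mathbf w_a,\ell^k(\mathbf w_a))$ to a solution, and let $g_j(a)\ge0$ be its slack in the $j$-th inequality. For $c\in C_0$, the affine function

$$k\xi-\sum_{\boldsymbol y\in\mathcal P\cup\{\boldsymbol y(c)\}}\theta_{\mathbf w}(\boldsymbol y)$$

is non-negative on all solutions, because the sum involves at most $k$ distinct structures. At the solution chosen for $a$ it equals $\varepsilon\sigma(a,c)$. By Farkas' lemma there are $\lambda_j(c)\ge0$ such that

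$$\varepsilon\sigma(a,c)=\lambda_0(c)+\sum_{j=1}^R\lambda_j(c)g_j(a).$$

The support of $\sigma$ is thus a union of $R+1$ rectangles. Lemma 7 gives $R+1\ge p^m/(\log p)^{\mathcal O(1)}$, which proves the theorem. ∎

**Corollary 2.** *(i) For no $\epsilon>0$, constant $c$ and function $g$ does the $k$-best loss of sequence models always have a formulation of size $g(T)\,q^ck^{1/2-\epsilon}$. The same holds for $g(q)\,T^ck^{1/2-\epsilon}$.*

*(ii) In the unary model with fixed even $T\ge4$ and large $q$, the smallest formulation of the AS loss has size between $q^{T/2}/(\log q)^{\mathcal O(1)}$ and $\mathcal O(q^{T/2}\log q)$.*

*Proof.* For (i), take an even $s\ge4$ with $s>c/\epsilon$. Apply case (a) with $q=\lfloor k^{1/s}\rfloor+1$, or case (b) with $T=\lceil k^{1/s}\rceil$. For (ii), apply case (a) with $k=q^T-1$, and use Corollary 1. ∎

In the setting of (ii), the number of constraints in the program of Mančev and Todorović (2014, Eqns. (8)–(9)) can therefore be reduced to its square root and no further, up to logarithmic factors.

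## 5. Implementation issues

The Pegasos update with the $k$-best loss is

$$\mathbf w\leftarrow(1-\eta\lambda)\mathbf w+\frac\eta k\sum_{\boldsymbol y\in B^+}\Delta\mathbf F(\boldsymbol y),$$

where $\eta$ is the step size and $B^+$ contains those of the $k$ best structures that have positive score. Let $N_e$ be the number of structures in $B^+$ that use the edge $e$. Then

$$k\ell^k(\mathbf w)=\sum_eN_e\theta_e,\qquad\sum_{\boldsymbol y\in B^+}\Delta\mathbf F(\boldsymbol y)=-\sum_eN_e\nabla\theta_e.$$

Given these counts, the update takes at most one sparse vector addition per edge. Algorithm 1 computes them from the lists of Section 3.

---

**Algorithm 1:** Edge counts of the $k$ best structures.

**Input:** edge scores $\theta_e$, parameter $k$. **Output:** counts $N_e$.

1. Compute $X_v,D_v,Y_v$ by ordinary sorting. With each new entry, store a pointer to the edge and the entry that produced it.
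2. Regard each list $d+Y_v$, $d\in D_v$, as an implicit sorted row. Find the $k$-th largest entry of all rows.
3. By binary search, choose initial segments of the rows that together hold $k$ largest entries, distributing ties greedily. Cut off the non-positive entries.
4. Give each $d\in D_v$ a count equal to the length of its segment. Give the $j$-th entry of $Y_v$ a count equal to the number of segments at $v$ of length at least $j$.
5. Propagate the counts along the pointers, in reverse topological order for the forward lists and in topological order for the backward lists. Let $N_e$ be the total count passed over $e$.

---

**Theorem 3.** *Algorithm 1 computes the counts $N_e$ for a set of $k$ best structures in $\mathcal O(|E|\sqrt k\log(2k|E|))$ arithmetic operations and comparisons.*

*Proof.* By Lemma 3, the $k$ entries chosen in step 3 represent distinct structures with the largest scores. Steps 4 and 5 count each edge of each retained structure once, either in its prefix or in its suffix.

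Step 1 sorts lists of total length $\mathcal O(|E|r)$. There are $n=\mathcal O(|E|r)$ rows, and any entry is available in constant time. The $k$-th largest entry of $n$ sorted lists can be found in $\mathcal O(n\log2k)$ operations (Frederickson and Johnson, 1982). Step 3 takes $\mathcal O(n\log2r)$ operations, and steps 4 and 5 take $\mathcal O(|E|r)$. ∎

The restricted Pegasos algorithm keeps only the structures whose hinge loss is at least that of the prediction, and the same bound covers it. If that loss is zero, nothing changes. Otherwise we also cut each segment at that value in step 3, and divide by the total remaining length instead of $k$.

For sequence labeling the cost is $\mathcal O(Tq^2\sqrt k\log(kTq))$. Up to logarithmic factors, this improves on the $\mathcal O(q^2T+qTk\log k)$ decoding used by Mančev and Todorović (2014) once $k$ exceeds $q^2$, and on every listing method once $k$ exceeds $|E|^2$. It brings no gain for the small values of $k$ selected in their experiments. We have not evaluated it empirically.

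## 6. Conclusion

We have determined how the size of a structured SVM grows between the max-margin loss and the averaged sum loss. For path models, the number of linear constraints needed for the $k$ best structures grows as $\sqrt k$, up to logarithmic factors and a factor polynomial in the size of the model. The same construction gives the exact sub-gradient in time sublinear in $k$.

The lower bound concerns exact linear formulations, and it does not restrict running time or approximations. We have not determined the best joint dependence on $|E|$ and $k$, or the exact exponent of the AS loss for a fixed odd length. It also remains open whether a square-root bound holds for parse trees and matchings.
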